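\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}

\title{Counting the Signals That Multiple Testing Misses:\\ Sharp Minimax Exponents for Sparse Gaussian Means\\ At and Below the Testing Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharp minimax risk of sparse multiple testing comes from signals that are missed. We ask how well their number can be learned from the data. We observe $n$ independent normal variables of unit variance. Of order $q\to\infty$ of the means are nonzero, and these are at least $a$ in absolute value but otherwise arbitrary. For $a$ at or below the testing boundary, and for subpolynomial or polynomial sparsity, we find the exact minimax exponent for estimating the number of signals. The same exponent holds for the number missed by any threshold rule that makes $O(q)$ rejections. If $\log q=o(\log n)$ and $a=\sqrt{2\log(n/q)}+b$ with $b$ fixed, the minimax error is $q^{3/4+o(1)}$. As $b$ decreases the exponent follows a semicircle law, and consistent counting breaks down at $b\sim-(2/\pi)\sqrt{\log q}$. If $q=n^{1-\beta}$ and $a=\sqrt{2r\log n}$ with $r\le\beta$, the exponent is given by an obstacle problem in the complex plane. For every $\beta\in(1/2,1)$ this yields a sharp counting boundary strictly between the detection and testing boundaries, with slope $4/\pi$ at $\beta=1/2$. Hence detectable signals need not be countable when their sizes may differ. One estimator, which knows neither $q$ nor $a$, attains all these exponents. Combined with a horseshoe-type prior, it gives a testing rule that is sharply minimax for FDP+FNP and consistently estimates its own loss, for fixed $b$ and $(\log n)^\delta\le q\le n^{1-\delta}$.
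\end{abstract}

\section{Introduction}

A large screening experiment ends with a list of discoveries. The investigator wants to know how many entries of the list are false, and how many true effects are absent from it. The first question is answered by the theory of false discovery rates. The second determines whether a larger experiment is worth running \citep{Efron}, and it is harder because the missed effects lie among the null observations.

We study the second question in the Gaussian sequence model
\begin{equation}\label{model}
X_i=\theta_i+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}N(0,1),\qquad i=1,\dots,n,
\end{equation}
where the hypotheses $H_{0i}:\theta_i=0$ are tested simultaneously. Suppose that $q$ means are nonzero, each of size at least $\sqrt{2\log(n/q)}+b$. \citet{ACR} showed that the minimax value of the false discovery rate plus the false non-discovery rate tends to $1-\Phi(b)$. \citet{PGC} obtained this value with one-group shrinkage priors of horseshoe type, adaptively when $q$ is a power of $\log n$. For these optimal rules the false discovery rate vanishes, so the whole risk consists of missed signals. Since $b$ and $q$ are unknown, the theory does not tell the user whether a tenth or nine tenths of the signals were missed.

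Counting the missed signals amounts to counting all the signals. For that problem a sharp answer is known when the nonzero means are \emph{equal}. \citet{CJL} proved that their number can then be estimated consistently as soon as their presence can be detected. The beta-min classes of minimax testing theory allow arbitrary signals above the minimum size. We show that this changes the answer, because a few strong signals can imitate many weak ones.

Our results concern signals at or below the testing boundary, which is the range where a substantial fraction of them can be missed.
\begin{enumerate}
\item Let $q\to\infty$ with $\log q=o(\log n)$. This includes the adaptive regime of \citet{PGC}. For $b=-(c+o(1))\sqrt{\log q}$ and $0\le c\le2/\pi$, the minimax error in the number of signals is $q^{1-\gamma(c)+o(1)}$, where
\begin{equation}\label{semi}
\gamma(c)=\frac1\pi\int_{\pi c/2}^1\sqrt{1-v^2}\,dv .
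\end{equation}
For fixed $b$ the error is $q^{3/4+o(1)}$. For $c>2/\pi$, even the order of magnitude of $q$ cannot be determined (Theorem~\ref{thmS}).
\item For $q=n^{1-\beta}$ and minimum signal size $\sqrt{2r\log n}$, $0<r\le\beta$, we identify the minimax exponent with the value of an obstacle problem for subharmonic functions (Theorem~\ref{thmP}).
\item For $1/2<\beta<1$ there is a sharp boundary $r=\rho(\beta)$ for consistent counting. It lies strictly above the detection boundary of \citet{Ingster} and \citet{DJ}, and strictly below the boundary $2\beta-1$ of the estimator of \citet{MR}. We give explicit bounds on it and its asymptotics at both ends (Theorem~\ref{thmB}).
\item The same exponents govern the number of signals missed by any threshold rule with $O(q)$ rejections. This covers suitably calibrated rules based on horseshoe-type priors (Theorem~\ref{thmT}).
\end{enumerate}
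A single estimator attains all the exponents. It is the smallest number of signals compatible with a confidence band for the empirical tail counts. To our knowledge, neither the exponents nor the boundary were previously known for the beta-min class.

Section~\ref{sec2} reviews earlier work, and Section~\ref{sec3} states the results. Section~\ref{sec4} discusses what remains open. All proofs are in Section~\ref{sec5}.

\subsection{Notations}
We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $x_\pm=\max(\pm x,0)$. The number of nonzero entries of $\theta$ is $\|\theta\|_0$. The total variation norm of a signed measure $\nu$ is $\|\nu\|$. A complex variable is written $z=x+iy$. The constant $C$ may change from line to line. Throughout, $q=q_n\to\infty$, $q/n\to0$, $a=a_n>0$ and
\[
t=\sqrt{2\log(n/q)}.
\]

\section{Existing Results on Testing, Detection and Counting}\label{sec2}

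For a testing rule $\psi\in\{0,1\}^n$, let $R$, $V$ and $T$ be the numbers of rejections, false rejections and missed signals. Then
\begin{equation}\label{ident}
T=\|\theta\|_0-R+V,\qquad \mathrm{FDP}=\frac V{\max(R,1)},\qquad \mathrm{FNP}=\frac T{\max(\|\theta\|_0,1)}.
\end{equation}
Let $\Theta_b$ be the set of vectors with exactly $q$ nonzero entries, each of size at least $t+b$. Theorem~1 of \citet{ACR} states that
\begin{equation}\label{acr}
\inf_\psi\sup_{\theta\in\Theta_b}\EE_\theta(\mathrm{FDP}+\mathrm{FNP})=\bar\Phi(b)+o(1).
\end{equation}
They attain this value with Benjamini--Hochberg and spike-and-slab rules.

\citet{PGC} use the priors $\theta_i\mid\lambda_i,\tau\sim N(0,\lambda_i^2\tau^2)$. Such a prior is of \emph{horseshoe type} if the $\lambda_i^2$ are independent with density proportional to $s^{-3/2}L(s)$, where $L$ is slowly varying, bounded, and bounded away from zero at infinity. With $\kappa_i=1/(1+\lambda_i^2\tau^2)$, they study the rule of \citet{CPS},
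\begin{equation}\label{half}
\psi_i=\mathbf 1\{\EE(1-\kappa_i\mid X_i,\tau)>1/2\}.
\end{equation}
They obtain \eqref{acr} when $n\tau/q$ has a positive finite limit, and for two data-driven versions under polylogarithmic sparsity. More recently, \citet{BCV} obtained adaptive sharp minimaxity for a different horseshoe rule, with $\tau$ chosen by marginal likelihood. \citet{Ghosh} did so for a step-down procedure. These results concern the size of the risk rather than its estimation.

The detection literature uses the calibration $q=n^{1-\beta}$, $a=\sqrt{2r\log n}$, in which the testing boundary is $r=\beta$. For $1/2<\beta<1$, \citet{Ingster} and \citet{DJ} showed that the boundary for detecting the presence of signals is
\[
\rho_{\rm det}(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\(1-\sqrt{1-\beta})^2,&3/4<\beta<1.\end{cases}
\]
The lower confidence bound of \citet{MR} estimates the number of signals consistently when $r>2\beta-1$. For mixtures with one common signal value, \citet{CJL} extended consistency to all $r>\rho_{\rm det}(\beta)$ and derived minimax rates. Fourier methods allow unequal signals and are effective in denser settings \citep{Jin,CaiJin}. \citet{CV} found minimax separation distances for testing the sparsity of an arbitrary vector, up to constant factors. A constant factor in $a$ changes $r$, so those results do not locate a boundary in the $(\beta,r)$ plane.

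Our methods have several sources. Minimizing a functional over a confidence band is the idea of \citet{Donoho}. It was used to count non-null effects by \citet{BVJ}, and for empirical Bayes inference by \citet{IW}. Our band is a simple relative of the higher criticism band. The duality between linear estimators and two-point lower bounds goes back to \citet{DL}. \citet{PSW} and \citet{PW} combined it with complex analysis in problems such as estimating the number of unseen species. The new steps here are the reduction to an obstacle problem, with matching bounds, and the analysis of that problem.

\section{Theoretical Results}\label{sec3}

The number of signals must be allowed to vary, so we work with the class
\[
\Theta(a,q)=\{\theta\in\R^n:\ q/2\le\|\theta\|_0\le q,\ \ |\theta_i|\ge a\text{ whenever }\theta_i\ne0\}.
\]
We first define the estimator. For $x\ge0$ let $M(x)=\#\{i:|X_i|>x\}$. For a measure $G$ on $[0,\infty)$ of total mass $n$, put
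\[
m_G(x)=\int\{\bar\Phi(x-s)+\bar\Phi(x+s)\}\,G(ds).
\]
For $G_\theta=\sum_i\delta_{|\theta_i|}$ this equals $\EE_\theta M(x)$. Given $\alpha\in(0,1)$, let $d_k=\{\log(2(k+1)(k+2)/\alpha)\}^{1/2}$. Call $G$ \emph{feasible} if
\[
\bigl|\sqrt{M(x)}-\sqrt{m_G(x)}\bigr|\le d_{M(x)}\qquad\text{for all }x\ge0 .
\]
Define
\[
\hat q=\inf\{G((0,\infty)):G\text{ feasible}\},
\]
with $\hat q=0$ if no measure is feasible. This is a linear program in $G$, and it involves neither $a$ nor $q$.

\begin{proposition}\label{band}
For every $n$ and every $\theta\in\R^n$, the measure $G_\theta$ is feasible with probability at least $1-\alpha$. On this event $\hat q\le\|\theta\|_0$. If also $\|\theta\|_0\le q$ and $q\ge2$, then on this event every feasible $G$ satisfies
\begin{equation}\label{diam}
|m_G(x)-m_{G_\theta}(x)|\le C\sqrt{\mu(x)}\,\log\frac{\mu(x)}\alpha,\qquad \mu(x)=q+ne^{-x^2/2},
\end{equation}
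for all $x\ge0$, with an absolute constant $C$.
\end{proposition}

\paragraph{Assumption on the level.}
We assume throughout that $\alpha=\alpha_n$ satisfies $\log(1/\alpha)\le q^{o(1)}$. A fixed $\alpha$ is always allowed. So is $\alpha=1/\log n$ when $q\ge(\log n)^\delta$ for some $\delta>0$.

\paragraph{Minimax exponents.}
We say that \emph{counting has exponent $\gamma$} if, for every $\varepsilon>0$,
\begin{align}
\inf_{\theta\in\Theta(a,q)}\PP_\theta\bigl(0\le\|\theta\|_0-\hat q\le q^{1-\gamma+\varepsilon}\bigr)&\ge1-\alpha\quad\text{for all large }n,\label{U}\\
\sup_{\tilde q}\inf_{\theta\in\Theta(a,q)}\PP_\theta\bigl(|\tilde q-\|\theta\|_0|\le q^{1-\gamma-\varepsilon}\bigr)&\to0.\label{L}
\end{align}
The supremum is over all estimators, including those that know $a$ and $q$.

We say that \emph{counting fails} if, for some $\varepsilon>0$, there are two sequences of priors on vectors whose nonzero entries have size at least $a$, with the following properties. Under the first, $\|\theta\|_0/q\to1$ in probability. Under the second, $\|\theta\|_0\le q^{1-\varepsilon}$ with probability tending to one. The total variation distance between the two marginal laws of $X$ tends to zero.

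\subsection{Results Under Subpolynomial Sparsity}

\begin{theorem}\label{thmS}
Consider model \eqref{model} with $q\to\infty$ and $\log q=o(\log n)$. Let $a=t+b_n$, where $b_n/\sqrt{\log q}\to-c$ for some $c\in[0,\infty)$.
\begin{enumerate}
\item[(i)] If $c\le2/\pi$, counting has the exponent $\gamma(c)$ given by \eqref{semi}. In particular, the exponent is $1/4$ for every fixed $b$.
\item[(ii)] If $c>2/\pi$, counting fails.
\end{enumerate}
\end{theorem}

\begin{remark}
When $c>0$, the minimax testing risk tends to one. If all signals have the minimum size, only a fraction $q^{-c^2/2+o(1)}$ of them exceed the threshold $t$. By Theorem~\ref{thmS}, the total can be recovered until this fraction falls to about $q^{-2/\pi^2}$. The largest observation detects the presence of signals for all $c<\sqrt2$. So for $2/\pi<c<\sqrt2$ the signals can be detected but not counted.
\end{remark}

\subsection{Results Under Polynomial Sparsity}

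For $0<\beta<1$ let
\[
W_\beta(x)=\begin{cases}\frac12x^2-(\beta-\frac12),&|x|\le\sqrt{\beta/2},\\[2pt] \frac12(1-\beta)-\frac12(\sqrt{2\beta}-|x|)_+^2,&|x|>\sqrt{\beta/2}.\end{cases}
\]
Consider the subharmonic functions $u$ on $\C$ such that
\begin{equation}\label{obst}
u(x+iy)\le\tfrac12y^2+W_\beta(x)\ \text{ on }\C,\qquad u(x)\le0\ \text{ for real }|x|\ge\sqrt{2r}.
\end{equation}
Let $E(\beta,r)$ be the supremum of $u(x)$ over all such $u$ and all $x\in[0,\sqrt{2r}]$.

\begin{theorem}\label{thmP}
Consider model \eqref{model} with $q=n^{1-\beta+o(1)}$ and $a^2=(2r+o(1))\log n$, where $0<r\le\beta<1$. Then counting has exponent
\[
\gamma=\frac{E(\beta,r)_+}{1-\beta}<\frac12 .
\]
If $E(\beta,r)<0$, counting fails.
\end{theorem}

\begin{remark}
The mean of a statistic $f(X_i)$ is an entire function of $\theta_i$, and $u$ is the rescaled logarithm of the modulus of its derivative. The first constraint in \eqref{obst} limits the variance of $\sum_if(X_i)$. The second asks that all permitted signals be counted with nearly the same weight. The second constraint has no counterpart when the signals share one known value.
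\end{remark}

The next theorem locates the change of sign of $E(\beta,r)$.

\begin{theorem}\label{thmB}
If $\beta\le1/2$, then $E(\beta,r)>0$ for all $0<r\le\beta$. If $1/2<\beta<1$, there is a number $\rho(\beta)$ such that $E(\beta,r)<0$ for $0<r<\rho(\beta)$ and $E(\beta,r)>0$ for $\rho(\beta)<r\le\beta$. It satisfies
\begin{gather}
\rho_{\rm det}(\beta)<\rho(\beta)<2\beta-1,\label{strict}\\
\frac4\pi\Bigl(\beta-\frac12\Bigr)\le\rho(\beta)\le\Bigl(\sqrt\beta-\frac{\sqrt2}\pi\sqrt{1-\beta}\Bigr)^2.\label{bounds}
\end{gather}
Both constants in \eqref{bounds} are sharp:
\begin{equation}\label{ends}
\lim_{\beta\downarrow1/2}\frac{\rho(\beta)}{\beta-1/2}=\frac4\pi,\qquad
\lim_{\beta\uparrow1}\frac{\sqrt\beta-\sqrt{\rho(\beta)}}{\sqrt{1-\beta}}=\frac{\sqrt2}\pi .
\end{equation}
\end{theorem}

\begin{remark}
Above $\rho(\beta)$ the relative error of $\hat q$ is polynomially small. Below it, the number of signals is undetermined by a polynomial factor. At $\beta=3/4$, detection becomes possible at $r=0.25$, counting at a value between $0.318$ and $0.411$, and testing at $r=0.75$.
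\end{remark}

\subsection{Results on the Number of Missed Signals}

A \emph{threshold rule} has the form $\psi_i=\mathbf 1\{|X_i|>\hat x\}$, where $\hat x\ge0$ may depend on all the data. The Benjamini--Hochberg procedure is of this form. So are \eqref{half} and its empirical and fully Bayesian versions, because $\EE(1-\kappa_i\mid X_i,\tau)$ increases with $|X_i|$ for every $\tau$. In view of \eqref{ident}, put
\[
\hat V=2(n-\hat q)\bar\Phi(\hat x),\qquad \hat T=\hat q-R+\hat V.
\]

\begin{theorem}\label{thmT}
(i) Consider the setting of Theorem~\ref{thmS}(i) or Theorem~\ref{thmP}, with exponent $\gamma$. Let $\psi$ be a threshold rule such that $\sup_{\Theta(a,q)}\PP_\theta(R>Cq)\to0$ for some constant $C$. For every $\varepsilon>0$,
\[
|\hat T-T|+|\hat V-V|\le q^{1-\gamma+\varepsilon}
\]
with probability at least $1-\alpha-o(1)$, uniformly over $\Theta(a,q)$. Moreover, \eqref{L} holds with $T$ in place of $\|\theta\|_0$.

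(ii) Fix $b\in\R$ and $\delta>0$. Let $(\log n)^\delta\le q\le n^{1-\delta}$ and $\alpha=1/\log n$. For any horseshoe-type prior, the rule \eqref{half} with $\tau=\max(\hat q,1)/n$ attains the minimax risk \eqref{acr}. In addition,
\[
\hat T/\max(\hat q,1)-(\mathrm{FDP}+\mathrm{FNP})\to0
\]
in probability, uniformly over $\Theta_b$.
\end{theorem}

\begin{remark}
The proof shows that \eqref{half}, with a horseshoe-type prior and $\tau$ of order $q/n$, satisfies the condition in (i). For fixed $b$ and polylogarithmic sparsity, its number of missed signals can therefore be estimated to within $q^{3/4+o(1)}$, and the exponent $3/4$ cannot be improved.
\end{remark}

\section{Concluding Remarks}\label{sec4}

Counting has its own boundary in the sparse Gaussian model, distinct from those of detection and testing. It lies below the testing boundary, so the loss of a sharply minimax threshold rule can be estimated from the same data that produced the discoveries.

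Several questions remain. We determine errors only up to factors $q^{o(1)}$, and we do not decide consistency exactly on the counting boundary. We have no closed form for $\rho(\beta)$ at interior values of $\beta$. The range $r>\beta$, where a vanishing fraction of the signals is missed, is not treated. Finally, the upper bounds extrapolate from the observed tail and use the exact normal law of the noise. It would be useful to know how much survives when that law is only approximately known.

\section{Proofs}\label{sec5}

\begin{proof}[Proof of Proposition~\ref{band}]
Let $Y$ be a sum of independent Bernoulli variables with mean $m$. Chernoff's bound with $e^s=\sqrt{k/m}$, together with $s\ge1-e^{-s}$, bounds both $\PP(Y\ge k)$ for $k\ge m$ and $\PP(Y\le k)$ for $k\le m$ by $\exp\{-(\sqrt k-\sqrt m)^2\}$.

The function $m=m_{G_\theta}$ decreases continuously from $n$ to $0$. Suppose that $M(x)=k$ and $\sqrt{m(x)}>\sqrt k+d_k$ for some $x$. Then $M(x_k)\le k$ at the nonrandom point $x_k$ where $\sqrt{m(x_k)}=\sqrt k+d_k$. This has probability at most $e^{-d_k^2}$. The opposite violation is treated in the same way. The first claim follows from $\sum_{k\ge0}2e^{-d_k^2}=\alpha$.

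If $G_\theta$ and $G$ are both feasible, then $|m_G-m|\le4d_M\sqrt m+4d_M^2$. We have $m\le\mu$. The inequality $M\le2\mu+2d_M^2$ gives $M\le C\mu/\alpha$, so $d_M^2\le C\log(\mu/\alpha)$. This proves \eqref{diam}.
\end{proof}

\subsection{A Common Formulation}

Call the settings of Theorems~\ref{thmS} and~\ref{thmP} regimes S and P. We rescale means and observations by the map $z\mapsto t_0+\sqrt Nz$, with the following notation.
\[
\begin{array}{c|c|c}
&\text{Regime S}&\text{Regime P}\\\hline
N,\ t_0,\ B&\log q,\ \ t,\ \ 1/2&\log n,\ \ 0,\ \ (1-\beta)/2\\
h(s)&1/2\text{ for }s\ge0,\ \ -\infty\text{ for }s<0&B-(2\beta-s^2)_+/4\\
\Gamma&[-c,\infty)&\{x\in\R:|x|\ge\sqrt{2r}\}\\
I&(-\infty,-c]&[0,\sqrt{2r}]
\end{array}
\]
In both regimes $q=e^{2BN+o(N)}$. The set $\Gamma_n=\{x:|t_0+\sqrt Nx|\ge a\}$ converges locally to $\Gamma$. Put
\[
W(x)=\sup_s\{h(s)-(s-x)^2/2\},\qquad Q(z)=y^2/2+W(x).
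\]
Then $W(x)=(1-x_-^2)/2$ in regime S, and $W=W_\beta$ in regime P. The function $s^2/2-h(s)$ is convex and lower semicontinuous, so Legendre duality gives
\begin{equation}\label{leg}
\inf_x\{W(x)+(x-s)^2/2\}=h(s).
\end{equation}
Call a subharmonic function $u$ on $\C$ \emph{admissible} if $u\le Q$ on $\C$ and $u\le0$ on $\Gamma$. Let
\[
E=\sup\{u(x):u\text{ admissible},\ x\in I\}.
\]

We use four known facts. The first is the Ohsawa--Takegoshi extension theorem, in the form of \citet{Ohsawa}, applied to a point of $\C$. For the others see \citet[Sections 3.4, 3.6 and 4.3]{Ransford}.
\begin{itemize}
\item[(F1)] If $v$ is subharmonic on $\C$ and $v(z_0)>-\infty$, there is an entire function $H$ with $|H(z_0)|^2=e^{v(z_0)}$ and $\int_\C|H|^2e^{-v}(1+|z-z_0|^2)^{-2}\,dx\,dy\le C$. The constant is absolute.
\item[(F2)] Let $u_n$ be subharmonic and locally uniformly bounded above. The upper semicontinuous regularization $u$ of $\limsup u_n$ is subharmonic or identically $-\infty$. On any compact subset of $\{u<\ell\}$, we have $u_n\le\ell$ for large $n$ (Hartogs' lemma).
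\item[(F3)] If $u$ is subharmonic near the closed unit disc centred at $z_0$, $u\le K$ on that disc with $K\ge0$, and $u\le0$ on one radius, then $u(z)\le2K|z-z_0|^{1/2}$ in the disc. This is the two-constants theorem for a slit disc.
\item[(F4)] Let $u$ be subharmonic and bounded above on a domain whose boundary contains a segment. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.
\end{itemize}

The function $-\re z^2/2-1$ is admissible, so $E>-\infty$. By (F3), all admissible functions are below $B/2$ in a fixed neighbourhood of the right endpoint of $I$. On the rest of $I$ they are bounded by $W$, which is strictly increasing on $I$ and at most $B$. Hence
\begin{equation}\label{EB}
-\infty<E<B.
\end{equation}

\subsection{The Upper Bound}

\begin{lemma}\label{upper}
In both regimes, \eqref{U} holds with $\gamma=E_+/(2B)$.
\end{lemma}

\begin{proof}
If $E\le0$, the claim follows from Proposition~\ref{band} and $\hat q\ge0$. Otherwise fix an admissible $u$ and $x_0\in I$ with $e_0=u(x_0)>0$. Fix a small $\eta>0$. Constants multiplying $\eta$ below do not depend on $\eta$, and $n$ is large.

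\emph{Step 1: an entire function.} Apply (F1) to $(1-\eta)Nu$ at $x_0$. The mean value inequality on the disc $\Delta_z$ with centre $z$ and radius $1/(N(1+|z|))$ gives
\begin{equation}\label{Hb}
|H(z)|^2\le CN^2(1+|z|)^6\exp\Bigl\{(1-\eta)N\sup_{\Delta_z}u\Bigr\}.
\end{equation}
Since $|\nabla Q|\le C(1+|z|)$, the supremum is at most $Q(z)+C/N$. Define
\[
P_0(z)=H(z)\overline{H(\bar z)}\,e^{-\eta Nz^2/2}\Bigl(\frac{e^z-1}z\Bigr)^9 .
\]
This function is entire and nonnegative on $\R$. Let $D(x)=W(x)+x^2/2+1$. Then $D(x)\ge(1+x_+^2)/2$, and $D$ is even in regime P. Using $|(e^z-1)/z|\le Ce^{x_+}/(1+|z|)$, we obtain
\[
|P_0(z)|\le(1+|z|)^{-3}\exp\{N(Q(z)+\eta-\eta D(x)/2)\}.
\]
In regime S put $P=P_0$ and $J=\int_\R P$. In regime P put $P(z)=z\{P_0(z)+P_0(-z)\}$ and $J=\int_0^\infty P$. In both cases
\begin{equation}\label{Pb}
|P(z)|\le2(1+|z|)^{-2}\exp\{N(Q(z)+\eta-\eta D(x)/2)\}.
\end{equation}
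We claim that
\begin{equation}\label{mass}
\int_{\Gamma_n\cap(-t_0/\sqrt N,\infty)}P\le e^{C\eta N},\qquad J\ge e^{N(e_0-C\eta)}.
\end{equation}
For the first bound, \eqref{Pb} handles $x\ge x_1$ when $x_1=x_1(\eta)$ is large. By upper semicontinuity, $u<\eta$ in a complex neighbourhood of any compact part of $\Gamma$. So \eqref{Hb} handles the remaining range.

For the second bound, note that $P_0(x_0)\ge e^{N(e_0-C\eta)}$. Also $u<e_0+\eta$ near $x_0$, so $|P_0|\le e^{N(e_0+C\eta)}$ on a fixed disc around $x_0$. Cauchy's estimate for $P_0'$ shows that $P_0\ge P_0(x_0)/2$ on an interval of length $e^{-C\eta N}$. This gives the bound on $J$ in both regimes.

\emph{Step 2: deconvolution.} For real $s$ define
\[
p(s)=\sqrt{\frac N{2\pi}}\int_\R P(x+iy)\,e^{N(x+iy-s)^2/2}\,dy .
\]
By \eqref{Pb} the integral converges absolutely, and by Cauchy's theorem it does not depend on $x$. We may optimize over $x$ using \eqref{leg}, or take $x=s$. This gives
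\begin{equation}\label{pb}
|p(s)|\le e^{N(h(s)+C\eta)},\qquad |p(s)|\le e^{N(B+C\eta-\eta s_+^2/4)}.
\end{equation}
The function $p$ is real. It vanishes on $(-\infty,0)$ in regime S and is odd in regime P. Fourier inversion in $y$ shows that $P$ is the convolution of $p$ with the $N(0,1/N)$ density.

Return to the original scale by setting
\[
k(x)=\frac1{J\sqrt N}\,p\Bigl(\frac{x-t_0}{\sqrt N}\Bigr),\qquad K(x)=(k*\phi)(x)=\frac1{J\sqrt N}\,P\Bigl(\frac{x-t_0}{\sqrt N}\Bigr).
\]
For $s\ge0$ let
\[
F(s)=\int_0^\infty k(x)\{\bar\Phi(x-s)+\bar\Phi(x+s)-2\bar\Phi(x)\}\,dx .
\]
Then $F(0)=0$ and $F'(s)=\int_0^\infty k(x)\{\phi(x-s)-\phi(x+s)\}\,dx$.

In regime P, $F(s)=\int_0^sK$, and $K$ is a probability density on $(0,\infty)$. In regime S, $F(s)=\int_0^sK-\int_{-s}^0K$, and $K$ is a probability density on $\R$. In the latter case \eqref{Pb} gives $\int_{-\infty}^0K\le e^{CN-t^2/2}$, and $t^2/N\to\infty$. By \eqref{mass}, in both regimes,
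\begin{equation}\label{Fb}
F\le1\text{ on }[0,\infty),\qquad F\ge1-\varepsilon_n\text{ on }[a,\infty),\qquad\varepsilon_n=e^{-N(e_0-C\eta)}.
\end{equation}

\emph{Step 3: comparison of feasible measures.} Suppose that $G_\theta$ and $G$ are feasible. They have the same total mass, so
\[
\int F\,d(G-G_\theta)=\int_0^\infty k\,(m_G-m_{G_\theta}).
\]
Uniformly in $s\ge0$, with $x=t_0+\sqrt Ns$, the definition of $h$ gives $e^{Nh(s)}\sqrt{\mu(x)}\le qe^{o(N)}$. On the same range, $\log(\mu(x)/\alpha)\le e^{o(N)}$. Also $\mu(x)\le2q$ for $x\ge t$. Now use \eqref{diam}, with the first bound in \eqref{pb} for bounded $s$ and the second for large $s$. After enlarging the constant in $\varepsilon_n$, we get
\[
\Bigl|\int F\,d(G-G_\theta)\Bigr|\le q\varepsilon_n .
\]
Together with \eqref{Fb}, this yields
\[
G((0,\infty))\ge\int F\,dG\ge\|\theta\|_0-2q\varepsilon_n .
\]
Take the infimum over feasible $G$. Choosing $e_0$ close to $E$, and then $\eta$ small, proves \eqref{U}.
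\end{proof}

\subsection{The Lower Bound}

Let $\mathcal S=\{s\in\R:|s|\ge a\}$. Let $G_0$ be the probability measure on $\mathcal S$ with density $\pi^{-1}\{1+(|s|-a)^2\}^{-1}$, and put
\[
\Lambda=n\phi+q\,G_0*\phi .
\]
The next lemma says that a signal of size $a$ can be imitated by rearranging other signals, without changing their number.

\begin{lemma}\label{dual}
Fix $e_1>E$ and put $K_n=e^{Ne_1}$. For large $n$ there is a finitely supported signed measure $\nu$ on $\mathcal S$ with $\nu(\mathcal S)=0$, $\|\nu\|\le K_n$ and
\begin{equation}\label{chi}
\int\frac{\{(\delta_a-\delta_0-\nu)*\phi\}^2}\Lambda\le\frac{4K_n^2}{q^2}.
\end{equation}
\end{lemma}

\begin{proof}
For real $f\in L^2(\Lambda)$ write $F=f*\phi$ and $\osc F=\frac12(\sup_{\mathcal S}F-\inf_{\mathcal S}F)$. We first prove that, for large $n$ and all such $f$,
\begin{equation}\label{key}
|F(a)-F(0)|\le K_n\bigl(\|f\|_{L^2(\Lambda)}/q+\osc F\bigr).
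\end{equation}
By homogeneity, it suffices to take an arbitrary sequence $f_n$ with $\|f_n\|_{L^2(\Lambda)}\le q$ and $\osc F_n\le1$, and to show that $|F_n(a)-F_n(0)|\le K_n$ eventually.

In both regimes $(a-t)_+=o(\sqrt N)$ and $|a-t|=O(\sqrt N)$. Use the first term of $\Lambda$ for $|x|\le t$ and the second for $|x|>t$. This gives
\[
q^2/\Lambda(x)\le q\,e^{-(t^2-x^2)_+/2+o(N)}\{1+(|x|-t)_+^2\}.
\]
So $F_n$ is entire, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
|F_n(\xi+i\zeta)|^2\le e^{\zeta^2}\int\frac{q^2}{\Lambda(x)}\,\phi(x-\xi)^2\,dx .
\end{equation}
Put $x=t_0+\sqrt Ns$, so that $(|x|-t)_+\le\sqrt N|s|$. The function $\{\log q-(t^2-x^2)_+/2\}/(2N)$ is at most $B+o(1)$. It tends to $h(s)$ uniformly in regime P. In regime S it tends to $-\infty$ uniformly on compact subsets of $(-\infty,0)$. Hence $\tilde F_n(z)=F_n(t_0+\sqrt Nz)$ satisfies
\begin{equation}\label{grow}
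N^{-1}\log|\tilde F_n|\le Q+o(1)\quad\text{locally uniformly on }\C .
\end{equation}
By Cauchy's estimate, the same bound holds for $u_n=N^{-1}\log|\tilde F_n'|$.

There are constants $c_n$ with $|\tilde F_n-c_n|\le1$ on $\Gamma_n$, and $|c_n|\le e^{CN}$ by \eqref{grow}. Given $x\in\Gamma$, choose $x_n\in\Gamma_n$ with $x_n\to x$. Then $\Gamma_n$ contains a unit segment starting at $x_n$, so (F3) gives
\[
N^{-1}\log|\tilde F_n(z)-c_n|\le C|z-x_n|^{1/2}\qquad\text{for }|z-x_n|\le1 .
\]
Cauchy's estimate now gives $\limsup u_n(z)\le C|z-x|^{1/2}$ near $x$. Thus the regularized upper limit of $u_n$ is admissible or identically $-\infty$.

Fix $e_2\in(E,e_1)$. By (F2), each compact interval in $I$ has a neighbourhood on which $|\tilde F_n'|\le e^{Ne_2}$ eventually. Therefore, for every fixed $x\in I$,
\[
|F_n(a)-\tilde F_n(x)|=o(K_n).
\]
In regime P take $x=0$. In regime S choose $x$ with $W(x)<E$, so that $\tilde F_n(x)=o(K_n)$ by \eqref{grow}. In that regime, \eqref{cs} and $\Lambda\ge n\phi$ also give $|F_n(0)|\le q/\sqrt n=o(K_n)$. This proves \eqref{key}.

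In the Hilbert space $L^2(1/\Lambda)$, consider the convex set of functions $\nu*\phi$, where $\nu$ is finitely supported on $\mathcal S$, $\nu(\mathcal S)=0$ and $\|\nu\|\le K_n$. Its support function at $f\in L^2(\Lambda)$ is $K_n\osc F$. By the separation theorem, its distance from $(\delta_a-\delta_0)*\phi$ is
\[
\sup_{\|f\|_{L^2(\Lambda)}\le1}\{F(a)-F(0)-K_n\osc F\}.
\]
By \eqref{key}, this is at most $K_n/q$.
\end{proof}

\begin{lemma}\label{lower}
In both regimes, \eqref{L} holds with $\gamma=E_+/(2B)$. If $E<0$, counting fails.
\end{lemma}

\begin{proof}
To a measure $\Pi$ on $\mathcal S$ of mass $O(q)$, associate the prior under which the $\theta_i$ are independent with law $n^{-1}\{\Pi+(n-\Pi(\mathcal S))\delta_0\}$. Under this prior, $\|\theta\|_0$ is binomial with mean $\Pi(\mathcal S)$.

Let $\nu$ be given by Lemma~\ref{dual}, and put $\sigma=\delta_a-\nu$. Then $\sigma(\mathcal S)=1$, and its negative part satisfies $\|\sigma_-\|\le K_n$. Suppose that $\Pi'-\Pi=\Delta\sigma$ and $\Pi\ge wqG_0$, with $\Delta>0$ and $0<w\le1/2$. The densities of one observation under the two priors differ by $(\Delta/n)(\sigma-\delta_0)*\phi$. The density under $\Pi$ is at least $w\Lambda/n$. By \eqref{chi} and subadditivity, the squared Hellinger distance between the two laws of $X$ is at most
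\begin{equation}\label{hell}
\frac{4\Delta^2K_n^2}{wq^2}.
\end{equation}

By \eqref{EB} we may take $E_+<e_1<e_2<B$. Put $\Delta=qe^{-Ne_2}$, fix an integer $\ell\ge1$, and let
\[
\Pi_j=\tfrac34qG_0+\Delta\sigma_-+(j/\ell)\Delta\sigma,\qquad j=0,\dots,\ell .
\]
These are positive measures of mass $3q/4+o(q)$. Their priors therefore give probability tending to one to $\Theta(a,q)$. By \eqref{hell}, the total variation distances between the corresponding laws of $X$ tend to zero. The means of $\|\theta\|_0$ are spaced $\Delta/\ell$ apart, while the standard deviations are $O(\sqrt q)=o(\Delta)$.

Consequently, for any estimator, the $\ell+1$ probabilities of an error at most $\Delta/(4\ell)$ have sum at most $1+o(1)$. Since $\ell$ is arbitrary and $e_2$ can be taken arbitrarily close to $E_+$, this proves \eqref{L}.

If $E<0$, take $\max(E,-B)<e_1<0$ and
\[
\Pi=qK_nG_0+q\sigma_-,\qquad \Pi'=\Pi+q\sigma .
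\]
Their masses are at most $2qK_n$ and $q(1+o(1))$, respectively. With $w=K_n$, the bound \eqref{hell} equals $4K_n$, which tends to zero. So counting fails.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proof}[Proof of Theorem~\ref{thmS}]
By Lemmas~\ref{upper} and~\ref{lower}, it remains to compute $E$ in regime S, where $Q(z)=(1+y^2-x_-^2)/2$. Let $0\le c\le2/\pi$. We construct the largest admissible function.

\emph{A conformal map.} Define $\omega_1\ge\omega_2\ge0$ by $\omega_1+\omega_2=1$ and $\omega_1-\omega_2=\pi c/2$. On the quadrant $\{\re p>0,\ \im p<0\}$ put
\[
g=\omega_1p-\frac{\omega_2}p,\qquad z=-\frac2\pi(\omega_1+g\arctan p),\qquad
\Psi=\frac1\pi\Bigl\{(1-g^2)\arctan p-\omega_1^2p+\frac{\omega_2^2}p\Bigr\}.
\]
The identity $1+g^2=(1+p^2)(\omega_1^2+\omega_2^2/p^2)$ gives $d\Psi=g\,dz$. The integral formula for the arctangent gives
\begin{equation}\label{rep}
z=-\frac2\pi\Bigl(\omega_1+\int_0^1\frac{\omega_1p^2-\omega_2}{1+p^2v^2}\,dv\Bigr),\qquad
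z+g=-\frac2\pi\int_0^1\frac{\omega_1v^2+\omega_2}{p^2+v^2}\,dv .
\end{equation}
Since $\im p^2<0$, we have $\im z>0$ and $\im(z+g)<0$.

Follow the boundary of the quadrant. As $p$ decreases from $+\infty$ to $0$, $z$ increases from $-\infty$ to $-c$. For $p=-ik$ with $0<k<1$, $z$ increases from $-c$ to $+\infty$. For $p=-ik$ with $k>1$, $z$ traces the curve
\[
\mathcal C:\qquad x=\frac2\pi\int_0^1\frac{\omega_1v^2+\omega_2}{k^2-v^2}\,dv,\qquad y=\omega_1k+\frac{\omega_2}k .
\]
Along $\mathcal C$, $x$ decreases from $\infty$ to $0$ and $y$ increases from $1$ to $\infty$.

Let $\mathcal D_+$ be the part of the upper half-plane below or to the left of $\mathcal C$. The function $1/(z+i)$ is continuous on the closed quadrant, including $p=-i$ and $p=\infty$. The boundary values of $z$ run once around $\partial\mathcal D_+$. By the argument principle, $p\mapsto z$ is a conformal map onto $\mathcal D_+$.

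\emph{The candidate.} Put $U=\re\Psi$ on $\mathcal D_+$ and $U=Q$ on the rest of the upper half-plane. Extend $U$ to $\R$ by continuity, and to $\C$ by $U(\bar z)=U(z)$. On $\mathcal D_+$ we have $U_x-iU_y=g$.
\begin{itemize}
\item On $\mathcal C$, $g=-iy$ and $\re\arctan p=\pi/2$. So $\re\Psi=(1+y^2)/2=Q$, and the gradients also agree.
\item On $(-\infty,-c)$, $g$ is real, so $U$ is harmonic across this half-line.
\item On $(-c,\infty)$, $\Psi$ is imaginary. So $U=0$ there, and $U_y(x,0+)=\omega_1k+\omega_2/k>0$.
\end{itemize}
Since $\Psi=O(p)$ at $p=0$, $U$ is continuous at $-c$. Also $Q$ is subharmonic. Hence $U$ is subharmonic on $\C$ and vanishes on $\Gamma$.

Next we show that $U\le Q$. By \eqref{rep}, $\Psi+z^2/2$ has derivative $(z+g)\,dz/dp=O(|p|^{-2})$ as $p\to\infty$, so it has a limit. Evaluating along $\mathcal C$ shows that the real part of the limit is $1/2$. For $|p|\ge1$ we have $\re g\ge0$, so $x\le\re(z+g)\to0$. Therefore
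\[
Q-U=\tfrac12(1+x_+^2)-\re(\Psi+z^2/2)\to0\qquad\text{as }p\to\infty .
\]
Near $p=-i$ we have $x\to+\infty$, while $y$ and $U$ stay bounded. So $Q-U$ is bounded on $\mathcal D_+$. Moreover,
\[
\partial_y(Q-U)=\im(z+g)<0\quad\text{on }\mathcal D_+ .
\]
Moving upwards from a point of $\mathcal D_+$, we reach $\mathcal C$ or $p\to\infty$. In both cases $Q-U$ tends to zero. Thus $U\le Q$, and $U$ is admissible.

\emph{Maximality.} Let $\mathcal D$ be the union of $\mathcal D_+$, its reflection and $(-\infty,-c)$. For admissible $u$, the function $u-U$ is subharmonic on $\mathcal D$. It is bounded above by $\sup(Q-U)<\infty$, and it is nonpositive on $\partial\mathcal D$. By (F4), $u\le U$.

On $(-\infty,-c)$ we have $U_x=g$, so the maximum of $U$ over $I$ is at $p=\sqrt{\omega_2/\omega_1}$. Writing $\pi c/2=\cos\vartheta$ with $0\le\vartheta\le\pi/2$, we get
\[
E=\frac1\pi\Bigl\{\arctan\sqrt{\frac{\omega_2}{\omega_1}}-(\omega_1-\omega_2)\sqrt{\omega_1\omega_2}\Bigr\}
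=\frac{\vartheta-\sin\vartheta\cos\vartheta}{2\pi}=\gamma(c).
\]
This proves (i).

Let $U_*$ be the function constructed for $c=2/\pi$. It increases strictly on $(-\infty,-2/\pi]$ and vanishes on $[-2/\pi,\infty)$. If $c>2/\pi$, every admissible function is also admissible for $2/\pi$. Hence $E\le U_*(-c)<0$, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmP}]
In regime P we have $E=E(\beta,r)$ and $2B=1-\beta$. The theorem follows from Lemmas~\ref{upper} and~\ref{lower} and from \eqref{EB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmB}]
Write $A=\beta-1/2$ and $s_0=\sqrt{2\beta}$. In this proof $a$ denotes the rescaled value $\sqrt{2r}$, and we write $E(a)$ for $E(\beta,r)$. This is a nondecreasing function of $a$.

For $0<s<a\le s_0$, the function
\[
\min\{h(s),(a-s)^2/2\}-\re(z-s)^2/2
\]
is admissible, and $h(s)=s^2/4-A$. So $E(a)>0$ whenever $a^2>4A$. This settles the case $\beta\le1/2$. From now on $A>0$, and we define $\rho(\beta)=\inf\{r:E(\beta,r)>0\}\le2A$.

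\emph{Step 1: if $E(a)\ge0$ and $a<a'\le s_0$, then $E(a')>0$.} Take $u$ admissible for $a$, and $x_0\in[0,a]$ with $u(x_0)\ge-\varepsilon$, where $\varepsilon<A/2$. Since $W(x)\le x^2/2-A$, we have $x_0\ge\sqrt A$. Choose $\lambda>1$ and $0<\delta<\sqrt A$ with $\lambda a+\delta<a'$. Put
\[
v(z)=u(z/\lambda)+\eta\{\delta^2-\re(z-\lambda x_0)^2\}.
\]
The difference $W(x)-W(x/\lambda)$ is nonnegative on $\R$. It is bounded away from zero on $[\lambda\sqrt A-\delta,\lambda a+\delta]$. So $v\le Q$ for a small $\eta\in(0,(1-\lambda^{-2})/2]$ that does not depend on $u$, $x_0$ or $\varepsilon$. Also $v(x)\le0$ for real $|x|\ge a'$. Finally, $v(\lambda x_0)\ge\eta\delta^2-\varepsilon$, which is positive for small $\varepsilon$.

This proves the assertions about the sign of $E(\beta,r)$. It also shows that $E(a)\ge0$ implies $\rho(\beta)\le a^2/2$.

\emph{Step 2: the lower bound in \eqref{bounds}.} Let $a_*^2=8A/\pi$ and $\mathcal H=\{x>0,\ x^2-y^2>a_*^2/2\}$. Let $g(z)=\sqrt{a_*^2-z^2}$, with the principal branch. On $\partial\mathcal H$ we have $g=\bar z$. Put $U=|z|^2/2-A$ where $x^2-y^2\le a_*^2/2$. Continue $U$ into $\mathcal H\setminus[a_*,\infty)$ by $U_x-iU_y=g$. Extend it to the slit by continuity, and to $-\mathcal H$ by symmetry. Then $U$ is continuously differentiable across $\partial\mathcal H$. It increases on $[0,a_*]$, and
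\[
U(a_*)=\frac{a_*^2}4-A+\int_{a_*/\sqrt2}^{a_*}\sqrt{a_*^2-x^2}\,dx=\frac{\pi a_*^2}8-A=0 .
\]
On $(a_*,\infty)$ we have $U=0$ and $U_y(x,0+)=\sqrt{x^2-a_*^2}>0$. So $U$ is subharmonic on $\C$, and $U\le0$ on $\R$.

In $\mathcal H$ we have $|\im g^2|=|\im z^2|$ and $\re g^2<\re z^2$. These imply $U_x=\re g<x$. Integrating horizontally from $\partial\mathcal H$ gives $U\le|z|^2/2-A$ everywhere.

Let $u$ be admissible for some $a\le a_*$. Since $Q\le|z|^2/2-A$, we have $u\le U$ outside $\pm\mathcal H$. We also have $u\le U$ on $[a_*,\infty)$. The upper half of $\mathcal H$ lies in the sector $0<\arg z<\pi/4$. There $u-U$ is subharmonic, is at most $C(1+|z|^2)$, and is bounded above on the boundary. Subtracting $\varepsilon\re(e^{-3\pi i/8}z^3)$ and letting $\varepsilon\downarrow0$ shows that it is bounded above. The same holds on the lower half. By (F4) on $\mathcal H\setminus[a_*,\infty)$, we get $u\le U\le0$ on $[0,a_*]$. Hence $\rho(\beta)\ge a_*^2/2=4A/\pi$.

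\emph{Step 3: the first limit in \eqref{ends}.} Let $U$ be the function of Step 2 for $A=1$, and let $U_0=-\re z^2/2-1$. For $|z|\ge2$ we have $|U-U_0|\le C|z|^2$ and $|\nabla(U-U_0)|\le C|z|$.

Given $\varepsilon>0$, choose a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ for $|z|\le2$ and to $0$ for $|z|\ge R_0$, such that $|z||\nabla\chi|+|z|^2|\Delta\chi|\le\varepsilon$. A slowly changing function of $\log|z|$ has these properties when $R_0$ is large. For $\eta\in(0,1/2)$ put
\[
v=(1-2\eta)\{\chi U+(1-\chi)U_0\}+\eta y^2 .
\]
As a distribution, $\Delta v\ge2\eta-C\varepsilon$. So $v$ is subharmonic if $\varepsilon$ is small. It satisfies
\[
v\le\tfrac12y^2+\tfrac12\min(x^2,R_0^2)-(1-2\eta),\qquad v\le0\text{ on }\R,\qquad v(\sqrt{8/\pi})=0 .
\]
Let $A'=A/(1-2\eta)$. When $\beta$ is close to $1/2$ we have $R_0\sqrt{A'}\le s_0/2$, and then $A'v(z/\sqrt{A'})$ is admissible. By Step 1, $\rho(\beta)\le4A'/\pi$. Let $\beta\downarrow1/2$ and then $\eta\downarrow0$.

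\emph{Step 4: the upper bound in \eqref{bounds} and the second limit in \eqref{ends}.} Let $U_*$ be as in the proof of Theorem~\ref{thmS}. Since $W(x)\ge B-(x-s_0)_-^2/2$, the function
\[
(1-\beta)\,U_*\bigl((z-s_0)/\sqrt{1-\beta}\bigr)
\]
is admissible. It vanishes at $s_0-(2/\pi)\sqrt{1-\beta}$, so Step 1 gives the upper bound.

Suppose that the second limit fails. Then there are $c>2/\pi$ and $\beta_j\uparrow1$ such that $E(a)>0$ at $a=s_0-c\sqrt{1-\beta_j}$. Choose admissible functions $u_j$ that are positive at some point of $[0,a]$, and put
\[
\tilde u_j(z)=u_j(s_0+z\sqrt{1-\beta_j})/(1-\beta_j).
\]
On each compact set, $\tilde u_j$ eventually satisfies both constraints of regime S. It is positive at some point of $[-1,-c]$, because $W$ is negative further to the left in $[0,a]$. By (F3), the regularized upper limit of $\tilde u_j$ is nonpositive on $[-c,\infty)$. By (F2), $E\ge0$ in regime S for this $c$. This contradicts the proof of Theorem~\ref{thmS}(ii).

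\emph{Step 5: the strict inequalities \eqref{strict}.} For $\beta\le3/4$, Step 2 gives $\rho>\rho_{\rm det}$. For $\beta>3/4$, $E(a)>0$ requires $W(a)>0$, so $\sqrt{\rho(\beta)}\ge\sqrt\beta-\sqrt{(1-\beta)/2}$. This exceeds $1-\sqrt{1-\beta}$. Indeed, $\sqrt\beta+(1-2^{-1/2})\sqrt{1-\beta}$ is concave, exceeds $1$ at $\beta=3/4$, and equals $1$ at $\beta=1$.

For the other inequality, let $s=2\sqrt A<s_0$ and $u_0=-\re(z-s)^2/2$. Then $Q-u_0$ is a convex function of $x$ alone, equal to $(x-s/2)^2$ near $s/2$. Put $\zeta=z-s/2$ and $p=s/2+\delta^2$, with $\delta>0$ small. Define
\[
Y(z)=\re\zeta+\delta\log\Bigl|\frac{\zeta-p}{\zeta+p}\Bigr|\qquad\text{for }\re\zeta\ge0,
\]
and extend $Y$ by even reflection in the line $\re\zeta=0$. On that line its right derivative in $x$ is at least $1-2\delta/p>0$. So $Y$ is subharmonic. We also have $Y\le|x-s/2|$ and, for small $\delta$, $Y(s)>0$ and $Y_x(s)<0$.

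Put $v=u_0+\eta(Y-Y(s))$. For small $\eta>0$,
\[
v\le Q+\eta^2/4-\eta Y(s)\le Q .
\]
On $\R$, $v$ is strictly concave on a fixed neighbourhood of $s$ and negative outside it. Also $v(s)=0$ and $v'(s)<0$. So $v$ attains its maximum over $\R$ at some $x_1\in(0,s)$. For $a\in(x_1,s)$ we have $v(a)>0$, and $v-v(a)$ is admissible and positive at $x_1$. Hence $\rho(\beta)<s^2/2=2\beta-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmT}]
(i) Let $\hat p=2\bar\Phi(\hat x)$ and $m_0=(n-\|\theta\|_0)\hat p$. Apply the first assertion of Proposition~\ref{band} to the null coordinates alone, at level $1/q$. The band holds at all thresholds at once, and $V\le R$. So with probability tending to one, uniformly in $\theta$,
\[
|V-m_0|\le C\sqrt q\log q,\qquad \hat p=O(q/n).
\]
We have $\hat V-m_0=(\|\theta\|_0-\hat q)\hat p$ and $\hat T-T=(\hat q-\|\theta\|_0)+(\hat V-V)$. Since $\gamma<1/2$, the upper bound follows from \eqref{U}.

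Conversely, any estimator $\tilde T$ of $T$ gives the estimator $\tilde q=(\tilde T+R-n\hat p)/(1-\hat p)$, set to zero if $\hat p=1$. By \eqref{ident},
\[
\tilde q-\|\theta\|_0=\frac{(\tilde T-T)+(V-m_0)}{1-\hat p}.
\]
So \eqref{L} for $\|\theta\|_0$ implies \eqref{L} for $T$.

(ii) Let $\sigma=\lambda_1\tau$ and $\kappa=1/(1+\sigma^2)$. The rule \eqref{half} rejects at an observation $x$ exactly when the prior expectation of
\[
(1/2-\kappa)\,\kappa^{1/2}e^{(1-\kappa)x^2/2}
\]
is positive. By the monotone likelihood ratio in $\kappa$, this happens for $|x|$ above a threshold $x_\tau$.

For small $\tau$, the prior satisfies $\PP(\sigma>v)\le C\tau/v$ for $v>0$, and $\PP(v<\sigma<2v)\ge\tau/(Cv)$ for $v\ge1$. Let $x\ge2$. The contribution of $\{\sigma>1\}$ to the expectation lies between $\tau e^{x^2/2}/(Cx^2)$ and $C\tau e^{x^2/2}$. The contribution of $\{\sigma\le1\}$ is negative. Splitting at $\sigma=1/x$ shows that its size lies between $1/4$ and $C+C\tau xe^{x^2/4}$. Therefore
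\begin{equation}\label{thr}
2\log(1/\tau)-C\le x_\tau^2\le2\log(1/\tau)+4\log\log(1/\tau).
\end{equation}

Every subsequence has a further subsequence along which $\log q/\log n$ converges. Along it we are in regime S with $c=0$, or in regime P with $r=\beta$. In both cases $\gamma>0$, by Theorems~\ref{thmS} and~\ref{thmB}. So $\hat q/q\to1$ in probability, uniformly over $\Theta_b$.

By \eqref{thr}, with probability tending to one the threshold lies between the nonrandom values $(t^2-C)^{1/2}$ and $t+o(1)$. The expected number of null observations above the first value is $O(q/t)=o(q)$. Each signal exceeds the second value with probability at least $\Phi(b)-o(1)$, independently of the others. Hence $\mathrm{FDP}\to0$ in probability and $\EE_\theta\mathrm{FNP}\le\bar\Phi(b)+o(1)$, uniformly over $\Theta_b$. By \eqref{acr}, the rule is sharply minimax.

Finally, $R\le2q$ with probability tending to one, so the argument for (i) gives $(\hat T-T)/q\to0$ in probability. This proves the last assertion.
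\end{proof}

\begin{thebibliography}{99}
\bibitem[Abraham et~al.(2024)]{ACR} Abraham, K., Castillo, I. and Roquain, \'E. (2024). Sharp multiple testing boundary for sparse sequences. \emph{Ann. Statist.} 52. arXiv:2109.13601.
\bibitem[Banerjee et~al.(2026)]{BCV} Banerjee, S., Castillo, I. and Villers, F. (2026). Multiple testing with the horseshoe. arXiv:2606.30375.
\bibitem[Brennan et~al.(2020)]{BVJ} Brennan, J., Vinayak, R.~K. and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. \emph{Proc. 37th International Conference on Machine Learning}.
\bibitem[Cai and Jin(2010)]{CaiJin} Cai, T.~T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 100--145.
\bibitem[Cai et~al.(2007)]{CJL} Cai, T.~T., Jin, J. and Low, M.~G. (2007). Estimation and confidence sets for sparse normal mixtures. \emph{Ann. Statist.} 35, 2421--2449.
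\bibitem[Carpentier and Verzelen(2019)]{CV} Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. \emph{Ann. Statist.} 47, 93--126.
\bibitem[Carvalho et~al.(2010)]{CPS} Carvalho, C.~M., Polson, N.~G. and Scott, J.~G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika} 97, 465--480.
\bibitem[Donoho(1988)]{Donoho} Donoho, D.~L. (1988). One-sided inference about functionals of a density. \emph{Ann. Statist.} 16, 1390--1420.
\bibitem[Donoho and Jin(2004)]{DJ} Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} 32, 962--994.
\bibitem[Donoho and Liu(1991)]{DL} Donoho, D.~L. and Liu, R.~C. (1991). Geometrizing rates of convergence, II and III. \emph{Ann. Statist.} 19, 633--701.
\bibitem[Efron(2007)]{Efron} Efron, B. (2007). Size, power and false discovery rates. \emph{Ann. Statist.} 35, 1351--1377.
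\bibitem[Ghosh(2026)]{Ghosh} Ghosh, P. (2026). Sharp asymptotic minimaxity of the Gavrilov--Benjamini--Sarkar step-down testing procedure in sparse Gaussian sequence models. arXiv:2607.05893.
\bibitem[Ignatiadis and Wager(2022)]{IW} Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. \emph{J. Amer. Statist. Assoc.} 117, 1149--1166.
\bibitem[Ingster(1997)]{Ingster} Ingster, Yu.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} 6, 47--69.
\bibitem[Jin(2008)]{Jin} Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.
\bibitem[Meinshausen and Rice(2006)]{MR} Meinshausen, N. and Rice, J. (2006). Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. \emph{Ann. Statist.} 34, 373--393.
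\bibitem[Ohsawa(1988)]{Ohsawa} Ohsawa, T. (1988). On the extension of $L^2$ holomorphic functions II. \emph{Publ. Res. Inst. Math. Sci.} 24, 265--275.
\bibitem[Paul et~al.(2025)]{PGC} Paul, S., Ghosh, P. and Chakrabarti, A. (2025). Sharp asymptotic minimaxity for multiple testing using one-group shrinkage priors. arXiv:2505.16428.
\bibitem[Polyanskiy et~al.(2017)]{PSW} Polyanskiy, Y., Suresh, A.~T. and Wu, Y. (2017). Sample complexity of population recovery. \emph{Proc. 30th Conference on Learning Theory}.
\bibitem[Polyanskiy and Wu(2019)]{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Ransford(1995)]{Ransford} Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.
\end{thebibliography}

\end{document}
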